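# A Complexity Dichotomy for the Never-Worse Relation in Parametric MDPs with Binary or Linear Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of the never-worse relation depends on the way a parametric Markov decision process shares its parameters. Engelen, Pérez and Rao proved that the relation is coETR-complete in general. We fix a finite set of *templates*, that is, tuples of polynomially labelled distributions, and consider the processes built from independent copies of these and from unconstrained distributions. When each template either has two outcomes per distribution or has affine labels, we obtain a dichotomy. The relation is coNP-complete if all templates can approach every deterministic choice, or if all are, up to closure, finite unions of products of polytopes. In every other case it is coETR-complete, already for acyclic Markov chains. Additionally, comparing two states of an acyclic Markov chain is coETR-complete when the only labels are $1$, $x$ and $1-x$ and each parameter occurs in at most two states. With one state per parameter this problem is in coNP.

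## 1 Introduction

Markov decision processes (MDPs) model systems in which choices are interleaved with random events. Their probabilities are often only partly known. Parametric MDPs record what is known by labelling transitions with polynomials. One can then say, for instance, that two components fail with the same unknown probability.

Model checkers simplify such processes before solving them. Le Roux and Pérez [10] unified several of these simplifications through the *never-worse relation* (NWR), which compares the values of states under all admissible probabilities. They showed that it is coNP-complete for *trivially parametric* MDPs, where only the graph is known. Engelen, Pérez and Rao [6, Theorem 4] proved that it is coETR-complete for arbitrary polynomial labels, even for two states of a Markov chain. Their reduction writes a system of inequalities into the labels, so the difficulty lies in deciding whether any admissible valuation exists.

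Hardness can also come from the values themselves. Chonev [4] and Junges et al. [9] proved ETR-completeness of non-strict threshold problems for chains with shared probabilities. Closest to our work, Engelen, Junges, Pérez and Suilen [5] proved coETR-completeness of two comparison problems for robust MDPs: between two policies under general polytopic uncertainty, and between a policy and a portfolio under rectangular uncertainty. Suilen and Pérez [16] obtained the same bound for non-rectangular policy evaluation. In these results the input contains rational constants and determines how widely a probability is shared. They do not say which *fixed, local* kinds of knowledge take the NWR from coNP to coETR.

**Our contribution.** We answer this question in the format of Schaefer's dichotomy for satisfiability [14]. We add to trivially parametric MDPs independent copies of finitely many fixed templates, and nothing else. In particular, we do not assume that constant probabilities are available. Theorem 1 gives two conditions for coNP-completeness and one for coETR-completeness. These are exhaustive whenever each template is binary or linear, which includes every semialgebraic constraint over $\mathbb Q$ on a fixed number of coins.

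For example, the NWR is coETR-complete if all we know is that, in certain disjoint pairs of coins, the first coin is at most as likely as the second to show heads. There are also two templates that each give a coNP-complete problem but together give a coETR-complete one.

Theorem 2 strengthens [6, Theorem 4] while keeping both of its restrictions, namely one action and two compared states. Hardness survives without cycles, without constants other than $1$, and with each parameter in at most two states. The number two is optimal unless NP = ETR.

## 2 Preliminaries

ETR is the class of problems that reduce in polynomial time to the existential theory of the reals. A *box* is a product of compact intervals, which may be single points.

### 2.1 Stochastic models and the never-worse relation

We use the non-weighted model of [6]. A *parametric MDP* has finitely many states, two of which are the sinks $\mathit{fin}$ and $\mathit{fail}$. For each other state and each action it has a distribution over states whose entries are rational polynomials. Unspecified actions lead to $\mathit{fail}$. A *chain* has a single action.

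By a *valuation* we always mean a graph-preserving one: it makes all non-zero labels positive and makes every distribution sum to one. A *vertex* is a state or a state-action pair. Given a valuation, $V(u)$ is the maximal probability of reaching $\mathit{fin}$ from the vertex $u$.

We use three standard facts [2, Chapter 10].

- Some memoryless deterministic strategy is optimal from all states.
- The values of such a strategy are the unique solution of its linear equations that vanishes wherever the strategy cannot reach $\mathit{fin}$. Hence $V$ is continuous in the transition probabilities as long as these stay positive.
- $V$ is the least *supersolution*. This is a function $f\ge0$ with $f(\mathit{fin})=1$, with $f(s)\ge f(s,a)$, and with $f(s,a)$ at least the expectation of $f$ over the successors of $(s,a)$.

**Definition 1 (Never-worse relation [10, 6]).** Let $v$ be a vertex and $W$ a non-empty set of vertices. A valuation *refutes* $v\trianglelefteq W$ if $V(v)>V(w)$ for all $w\in W$. We write $v\trianglelefteq W$ if no valuation does so.

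### 2.2 Templates

**Definition 2 (Templates).** A *template* $T$ consists of $r$ *rows*. Row $s$ is a tuple of $k_s$ rational polynomials, and rows may share variables. We write $P_T$ for the set of tuples $(P_1,\dots,P_r)$ of strictly positive probability vectors obtained by evaluating the rows at a real point. We require $P_T\neq\emptyset$. The template is *binary* if every $k_s$ equals $2$, and *linear* if its polynomials have degree at most $1$.

Every non-empty semialgebraic subset of $(0,1)^r$ defined over $\mathbb Q$ arises from a binary template. Indeed, write it as $\{x\mid\exists y:F(x,y)=0\}$ and take the rows $(x_1,1-x_1+F)$ and $(x_s,1-x_s)$ for $s\ge2$.

A distribution is *trivial* if it has one outcome, labelled $1$, or if its labels are distinct variables that occur nowhere else.

**Definition 3 ($\Gamma$-MDPs).** Let $\Gamma$ be a finite set of templates. A *$\Gamma$-MDP* is a parametric MDP given with a partition of its non-trivial distributions into copies of templates from $\Gamma$. Each copy has its own variables and uses each row once. We write $\mathrm{NWR}(\Gamma)$ for the problem of deciding $v\trianglelefteq W$ in a $\Gamma$-MDP.

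The outcomes of a distribution lead to distinct states. When a construction sends several outcomes to one state, we implicitly insert states with a single successor.

**Definition 4.** A template $T$ is

- *free* if the closure $\overline{P_T}$ contains every tuple of Dirac distributions;
- *piecewise rectangular* if $\overline{P_T}$ is a finite union of products $Q_1\times\dots\times Q_r$ of polytopes, with one factor per row;
- *oblique* if some shadow of $T$ is not a finite union of boxes. A *shadow* is a set
$$\{(P_1\cdot z_1,\dots,P_r\cdot z_r)\mid P\in\overline{P_T}\},$$
where the $z_s\in[0,1]^{k_s}$ are rational vectors.

*Example 1.* We describe four binary templates by the first entry of each row.

| Template | First entries | Free | Piecewise rectangular | Oblique |
|---|---|---|---|---|
| fair coin | $\frac12$ | no | yes | no |
| tied pair | $x,\ x$ | no | no | yes |
| ordered pair | $x,\ x+y^2$ | no | no | yes |
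| bow tie | $\frac12+x(1+y^2),\ \frac12+2xy$ | yes | no | yes |

The bow tie allows exactly the pairs $(p,q)\in(0,1)^2$ with $|q-\frac12|\le|p-\frac12|$.

## 3 The Complexity of the NWR for Fixed Templates

**Theorem 1.** *Let $\Gamma$ be a fixed finite set of templates.*

*(a) If all templates in $\Gamma$ are free, or all are piecewise rectangular, then $\mathrm{NWR}(\Gamma)$ is coNP-complete.*

*(b) If $\Gamma$ contains a non-free template and an oblique template, possibly the same one, then $\mathrm{NWR}(\Gamma)$ is coETR-complete. Hardness holds for acyclic chains. It also holds for singleton $W$ in acyclic MDPs where only one state offers a choice.*

*(c) If each template in $\Gamma$ is binary or linear, then (a) or (b) applies.*

**Theorem 2.** *Deciding $v\trianglelefteq\{w\}$ is coETR-complete for acyclic chains in which every distribution is $(1)$ or $(x,1-x)$ and every parameter occurs in at most two states.*

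If every parameter occurs in only one state, such a chain has the same instantiations as a trivially parametric one. The problem is then in coNP.

Membership in coETR is part of [6, Theorem 4]. Hardness for coNP holds already when all distributions are trivial [10, Theorem 4], [6, Theorem 3]. Section 4 completes part (a), Sections 5 and 6 prove part (b), and Section 7 proves Theorem 2.

Part (c) follows from the next lemma. Its first step, relating rectangularity to simultaneous optimisation of the rows, is in the spirit of [7].

**Lemma 1.** *A binary or linear template that is not piecewise rectangular is oblique.*

*Proof.* In the binary case take $z_s=(1,0)$ for all $s$.

In the linear case $Q=\overline{P_T}$ is a polytope that differs from the product of its projections $Q_s$. By convexity, some tuple $(q_1,\dots,q_r)$ of vertices of the $Q_s$ lies outside $Q$. Choose rational $z_s$ whose unique maximiser on $Q_s$ is $q_s$. After scaling and adding a multiple of the all-ones vector, $z_s\in[0,1]^{k_s}$. The resulting shadow $B$ is a polytope in which no point maximises all coordinates.

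Take a vertex of $B$ with maximal coordinate sum. Some coordinate is not maximal there, so it increases along some incident edge $E$. This edge is not parallel to an axis, since the sum would then increase.

If $B$ were a finite union of boxes, one of them would contain two points of $E$. The box spanned by these points has dimension at least two, lies in $B$, and has its centre on the face $E$. It would therefore lie in $E$, which is impossible. ∎

## 4 Two Cases in coNP

### 4.1 Free templates

The following proof adapts the drift-partition argument of [10].

**Proposition 1.** *If all templates are free, a $\Gamma$-MDP has the same NWR as the trivially parametric MDP with the same graph. Hence $\mathrm{NWR}(\Gamma)$ is in coNP.*

*Proof.* A refutation in the $\Gamma$-MDP gives one in the trivially parametric MDP. Conversely, take a refutation in the latter, with values $V$, and put $\theta=V(v)>0$.

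There is a simple path from $v$ to $\mathit{fin}$ through vertices of value at least $\theta$. Otherwise, consider the vertices reachable from $v$ through such vertices. Those of largest value form a set that is closed under an optimal strategy and omits $\mathit{fin}$. Their value would be $0$, a contradiction.

Designate one successor of each state-action pair: the next vertex if the pair is on this path, and a successor of least value otherwise. Let $n$ be the number of vertices and let $0<\varepsilon<1/(2n)$. By freeness, some valuation of the $\Gamma$-MDP gives every designated edge probability at least $1-\varepsilon$. Its values $V'$ satisfy $V'(v)\ge1-n\varepsilon$.

Let $0=\theta_0<\theta_1<\cdots$ be the values of $V$ below $\theta$. Put $f(u)=j\varepsilon$ if $V(u)=\theta_j$, and $f(u)=1$ if $V(u)\ge\theta$. A state of level $j$ has no successor of higher value. For a pair of level $j$, either all successors have level $j$, or the designated one has a lower level. In the second case the new expectation of $f$ is at most $(j-1)\varepsilon+\varepsilon$. Thus $f$ is a supersolution for the new valuation, and $V'(w)\le n\varepsilon<V'(v)$ for all $w\in W$.

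Membership in coNP now follows from [10, Corollary 1]. ∎

### 4.2 Piecewise rectangular templates

**Proposition 2.** *If all templates are piecewise rectangular, $\mathrm{NWR}(\Gamma)$ is in coNP.*

*Proof.* Fix a decomposition of each $\overline{P_T}$ into products of polytopes. Once the numbers of products and vertices are fixed, its existence is a first-order statement over $\mathbb Q$. We may therefore take all vertices in one fixed real number field.

Discard the products that contain no strictly positive point. The union of the relative interiors of the others consists of strictly positive points and has closure $\overline{P_T}$. Refutation is an open condition, so we may replace $P_T$ by this union. A trivial distribution likewise ranges over the relative interior of a simplex.

Guess one product for each copy of a template, and guess a strategy $\sigma$. Each state-action pair now has a polytope $Q$. Consider the following conditions on unknowns $y_u\in[0,1]$, where $q\cdot y$ is the expectation of $y$ under $q$.

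1. $y_{\mathit{fin}}=1$, and $y_s=0$ if $s$ cannot reach $\mathit{fin}$ under $\sigma$.
2. $y_s=y_{(s,\sigma(s))}\ge y_{(s,a)}$ for all pairs $(s,a)$.
3. For each pair, either $y_{(s,a)}=q\cdot y$ for all vertices $q$ of $Q$, or $q\cdot y<y_{(s,a)}<q'\cdot y$ for two vertices $q,q'$.
4. $y_v>y_w$ for all $w\in W$.

Condition 3 says exactly that $y_{(s,a)}=q\cdot y$ for some $q$ in the relative interior of $Q$. For these distributions, conditions 1 and 2 make $y$ both the value of $\sigma$ and a supersolution, so $y=V$. Conversely, a refutation and an optimal strategy satisfy all four conditions.

After guessing the alternatives in condition 3 we have a linear system. Maximise a common slack in $[0,1]$ for its strict inequalities. By Cramer's rule, an optimal vertex has polynomial size over the fixed field. It can thus be guessed and checked in polynomial time. ∎

## 5 From Linear Inequalities to the NWR

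In this section we show that any non-free template lets a single NWR query test a system of linear inequalities. There are two obstacles. The template provides only a one-sided bound on a probability, and this bound may be irrational.

### 5.1 Coins with a one-sided bound

A *$c$-coin* is an acyclic fragment of a chain with its own parameters, one entry, and two exits called heads and tails. The supremum of its probability of heads must be $c$.

Suppose $\overline{P_T}$ omits a tuple of Dirac distributions. Run the rows of a copy of $T$ in sequence, and report heads if each takes the outcome prescribed by that tuple. This is a $c$-coin with $0<c<1$, by compactness. The number $c$ is definable over $\mathbb Q$, so it is algebraic.

Write $[a,b]$ for the entry of a fresh $c$-coin with heads leading to $a$ and tails to $b$. In an acyclic chain, the *nominal value* $V^\circ(s)$ is the value obtained by giving every $c$-coin probability $c$ of heads. It is a function of the remaining parameters. The actual values of all states can simultaneously be brought arbitrarily close to the nominal ones.

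Call a state *lower* if $V\le V^\circ$ there for all valuations, and *upper* if $V\ge V^\circ$. States that reach no $c$-coin are both. The state $[a,b]$ is lower if $a,b$ are lower and $V^\circ(a)\ge V^\circ(b)$. It is upper if $a,b$ are upper and $V^\circ(a)\le V^\circ(b)$.

Put $\gamma=c(1-c)$. Writing $a,b$ also for their nominal values, we obtain these gadgets.

| Lower, if $a,b$ are | Nominal value | Upper, if $a,b$ are | Nominal value |
|---|---|---|---|
| $[a,\mathit{fail}]$ | $ca$ | $[a,\mathit{fin}]$ | $1-c+ca$ |
| $[\mathit{fin},a]$ | $c+(1-c)a$ | $[\mathit{fail},a]$ | $(1-c)a$ |
| $\mathrm{low}(a,b)=[[\mathit{fin},a],[b,\mathit{fail}]]$ | $c^2+\gamma(a+b)$ | $\mathrm{up}(a,b)=[[\mathit{fail},a],[b,\mathit{fin}]]$ | $(1-c)^2+\gamma(a+b)$ |

The $n$-fold compositions of $a\mapsto ca$ and $a\mapsto c+(1-c)a$ cut $[0,1]$ into intervals of length at most $\max(c,1-c)^n$. Each left endpoint is the nominal value of a lower state built from $n$ coins.

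Such a gadget is itself a coin, with exits $\mathit{fin}$ and $\mathit{fail}$. We may therefore assume $|1-2c|\le1/100$.

### 5.2 Testing a system of inequalities

**Lemma 2.** *Let $\Gamma$ contain a non-free template. Take an acyclic $\Gamma$-chain with $N$ states, and linear combinations $\beta_1,\dots,\beta_m$ of its values with integer coefficients in $[-R,R]$. In time polynomial in $N,m,R$ one can extend it to an acyclic $\Gamma$-chain with a query $v\trianglelefteq W$ as follows. A valuation of the old parameters extends to a refutation if and only if $\beta_1,\dots,\beta_m>0$.*

*Proof.* Let $\mathbb K=\mathbb Q(c)$ have degree $g$. We first test inequalities against a common offset $\delta$, and then remove the offset.

*Step 1: a common offset.* Consider a complete binary tree of depth $D\ge2$. Give each leaf a type $j\in\{0,\dots,g-1\}$, in a way that depends only on $D$ and uses every type at least $\lfloor2^D/g\rfloor$ times.

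Suppose an old state is assigned to each leaf. The *lower tree* applies $[\cdot,\mathit{fail}]$ to the state $s$ at a leaf of type $j$ exactly $j$ times, giving nominal value $c^jV(s)$. It combines the leaves with $\mathrm{low}$. The *upper tree* uses $[\cdot,\mathit{fin}]$, giving $1-c^j+c^jV(s)$, and combines the leaves with $\mathrm{up}$.

Now take any family of forms
$$\beta=\sum_{j<g}\sum_s n_{js}\,c^jV(s),\qquad n_{js}\in\mathbb Z,\quad |n_{js}|\le R',$$
over $N'$ states, where $\lfloor2^D/g\rfloor\ge2R'N'$. Reserve $2R'$ leaves of type $j$ for each pair $(j,s)$. Build one lower tree, with $s$ on $R'$ of these leaves. For each form build an upper tree, with $s$ on $R'-n_{js}$ of them. All other leaves get $\mathit{fail}$.

The nominal value of the lower root minus that of the upper root is $\gamma^D\beta-\Delta$, where
$$\Delta=(1-2c)\sum_{i<D}(2\gamma)^i+\gamma^D\sum_{\text{leaves}}(1-c^{\text{type}}).$$
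Since $|\Delta|\le1/50+2^{-D}$, the number $e^*=\Delta+1-c+(1-2c)/\gamma$ lies in $(0,1)$. With $3D$ coins we build a lower state whose constant nominal value $e$ satisfies $0<e^*-e\le\gamma^D$.

Let $v$ be $\mathrm{low}$ applied to the lower root and this state. Let $w_\beta$ be $\mathrm{up}$ applied to the upper root for $\beta$ and to $[\mathit{fail},\mathit{fin}]$. Then
$$V^\circ(v)-V^\circ(w_\beta)=\gamma^{D+1}(\beta-\delta),\qquad\text{where }\delta=(e^*-e)/\gamma^D\in(0,1].$$
Let $W$ consist of all $w_\beta$. As $v$ is lower and each $w_\beta$ is upper, the coins can be set to refute $v\trianglelefteq W$ exactly when every form exceeds $\delta$. Note that $\delta$ depends only on $D$.

*Step 2: a finite expansion of the offset.* We use a quantitative form of the periodicity argument for expansions in a Pisot base [15]. Fix an integer $N_0>0$ such that $N_0c$ and $N_0/\gamma$ are algebraic integers. The number $\gamma^{D+1}\delta$ is an integer polynomial in $c$ of degree $O(D)$ with coefficients $2^{O(D)}$. So $N_0^{O(D)}\delta$ is an algebraic integer, and all conjugates of $\delta$ have modulus $2^{O(D)}$.

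Every real number field contains an algebraic integer greater than $1$ whose images under all other embeddings have modulus less than $1$ [12, Chapter I]. Multiply a high power of such a number by a fixed, sufficiently divisible integer. This gives a fixed $\pi\in\mathbb K$ such that:

- $\pi>2$, and its images under all other embeddings have modulus at most $1/2$;
- $\pi/N_0$ is an algebraic integer;
- $\pi\in\mathbb Z+\mathbb Zc+\dots+\mathbb Zc^{g-1}$.

For $\omega\in(0,1]$ put $\omega'=\pi\omega-b_\omega$, with the integer $0\le b_\omega<\pi$ chosen so that $\omega'\in(0,1]$. Iterate this map from $\delta$. After $O(D)$ steps the iterates are algebraic integers. For every other embedding $\sigma$ we have $|\sigma(\omega')|\le|\sigma(\omega)|/2+\pi$, so after $O(D)$ steps all conjugates have modulus at most $2\pi+1$.

Only finitely many algebraic integers of $\mathbb K$ satisfy these bounds. Thus the orbit $\Omega$ of $\delta$ has $O(D)$ elements. It can be computed in time polynomial in $D$.

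*Step 3: removing the offset.* For each $\omega\in\Omega$ add a state with a trivial distribution over $\mathit{fin}$ and $\mathit{fail}$. Its value $z_\omega$ is arbitrary in $(0,1)$. Apply Step 1 to the forms
$$\beta_i+z_\delta\quad(1\le i\le m),\qquad z_{\omega'}+b_\omega-\pi z_\omega+z_\delta\quad(\omega\in\Omega).$$
Here $R'=R+O(1)$ and $N'=N+O(D)$. We can therefore choose $D$ with $2^D$ polynomial in $N$ and $R$.

Put $\eta_\omega=z_\omega-\omega$. The forms all exceed $\delta$ if and only if
$$\beta_i+\eta_\delta>0\ \text{ for all }i,\qquad \eta_{\omega'}-\pi\eta_\omega+\eta_\delta>0\ \text{ for all }\omega.$$
At an $\omega$ maximising $\eta_\omega$, the second inequality gives $(2-\pi)\eta_\omega>0$. So every $\eta_\omega$ is negative, and every $\beta_i$ is positive. Conversely, if every $\beta_i$ is positive, give all $\eta_\omega$ the same sufficiently small negative value. ∎

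## 6 From Polynomial Equations to Linear Inequalities

We now use an oblique template to multiply. As in Miltzow and Schmiermann [11], we work with a Taylor expansion at a very small scale. Their setting has exact addition and rational Taylor coefficients. Ours has only strict inequalities, and the coefficients may be irrational.

### 6.1 Two normal forms

The first lemma prepares the equations, and the second prepares the template. Their proofs are in the appendix.

**Lemma 3.** *Every problem in ETR can be mapped in polynomial time to systems $\mathcal S$ of polynomials in $x_1,\dots,x_n$, each of the form*
$$x_i+x_j-x_k,\qquad x_i^2-x_j,\qquad 16x_i-1,$$
*with these properties. For a yes-instance, $\mathcal S$ has a common zero in $[-\frac14,\frac14]^n$ with $x_n>0$. For a no-instance, no $x\in[-1,1]^n$ satisfies $|S(x)|<|x_n|/4$ for all $S\in\mathcal S$.*

**Lemma 4.** *For an oblique template there are a shadow $B$, a rational open box $U=\prod_s(U_s^-,U_s^+)$, a set $I$ of rows, rows $i\in I$ and $j\notin I$, and $\xi\in\mathbb Q^I$ as follows. For $\zeta$ near $\xi$, the maximum*
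$$h(\zeta)=\max\{p_j\mid p\in B\cap U,\ p_I=\zeta\}$$
*is attained at a point $p(\zeta)$ that depends continuously on $\zeta$. The function $h$ is $C^2$, and $\lambda=\partial_ih(\xi)$ is positive.*

The number $\alpha=h(\xi)$ is definable over $\mathbb Q$, and hence algebraic.

### 6.2 One-sided multiplication

We build a chain with two kinds of states besides the sinks. A *variable state* has a trivial distribution over $\mathit{fin}$ and $\mathit{fail}$. A *row state* carries a row of the oblique template, and its successors are variable states. A *signal* is a rational affine combination of values. A *constraint* is a strict inequality between signals.

The values are polynomials in the transition probabilities. When solving constraints we may therefore let copies range over $\overline{P_T}$ and variable states over $[0,1]$. A small perturbation turns any such solution into a valuation.

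**Lemma 5.** *There are rationals $0<\rho<1\le C$ with the following property. Given signals $a,d,\tau$, a fixed gadget adds states and constraints and provides a signal $\Pi(a,d)$ such that:*

1. *the constraints imply $\Pi(a,d)\le\lambda ad+C(a^2d+\tau)$;*
2. *if $|a|<\rho$, $0<d<8$ and $0<\tau<\rho\min(1,d)$, the new states can be set so that the constraints hold and $\Pi(a,d)\ge\lambda ad-Ca^2d$.*

*Proof.* Let $e_i$ be the $i$-th unit vector. Choose rationals $0<\rho_0<1\le C_0$ so that two things hold whenever $|a|\le\rho_0$. First, $p(\xi+ae_i)$ has distance more than $\rho_0$ from every face of $U$. Second, if $\|\zeta-\xi-ae_i\|_\infty\le2\rho_0$, then $h(\zeta)$ is defined and
$$|h(\zeta)-\alpha-\lambda a|\le C_0\big(a^2+\|\zeta-\xi-ae_i\|_\infty\big).$$

*Reading the template.* Add a fresh copy, and send outcome $k$ of row $s$ to a fresh variable state with value $f_{sk}$. Let $y_s$ be $8$ times the value of row $s$. Put $m_j=d$, and $m_s=1$ for $s\ne j$. Let $z$ be the vectors defining the shadow $B$. Impose $|a|<\rho_0$, $0<d<8$, $0<\tau<\rho_0$ and, for all $s,k$,
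$$|8f_{sk}-m_sz_{sk}|<\tau,\qquad m_sU_s^-+\tau<y_s<m_sU_s^++(-\tau),\qquad\|y_I-\xi-ae_i\|_\infty<\tau.$$
Call the signal $y_j$ of this construction $Y(a,d)$.

Suppose the constraints hold, and let $p\in B$ be given by $p_s=P_s\cdot z_s$. The first family gives $|y_s-m_sp_s|<\tau$. The others then give $p\in U$ and $\|p_I-\xi-ae_i\|_\infty<2\tau$. Hence $p_j\le h(p_I)$. With $C_1=16C_0+1$ we get
$$Y(a,d)\le\alpha d+\lambda ad+C_0a^2d+C_1\tau.\tag{1}$$

Conversely, let $|a|<\rho_0$, $0<d<8$ and $0<\tau<\rho_0\min(1,d)$. Choose $p=p(\xi+ae_i)$ and $8f_{sk}=m_sz_{sk}$. Then all constraints hold, and
$$Y(a,d)=d\,h(\xi+ae_i)\ge\alpha d+\lambda ad-C_0a^2d.\tag{2}$$

*Subtracting $\alpha d$.* We claim that some rational matrix $A$ has strictly positive right and left eigenvectors $\mathbf b,\boldsymbol\ell$ for the eigenvalue $\alpha$. Start from the companion matrix of the minimal polynomial of $\alpha$. The eigenvalue is simple, so its eigenvectors can be chosen with $\boldsymbol\ell\cdot\mathbf b>0$. A real change of basis sends $\mathbf b$ to the all-ones vector and $\ker\boldsymbol\ell$ to the vectors with sum zero. Both eigenvectors become positive, and they remain so under a nearby rational change of basis. After permuting and scaling, $b_1=1=\max_kb_k$.

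Let $\mathbf d$ be a vector of signals with $d_1=d$, whose other entries are $8$ times the values of fresh variable states. For every $k$, using a fresh instance of $Y$, impose
$$(A\mathbf d)_k<Y(0,d_k)+\tau.$$
Define $\Pi(a,d)=Y(a,d)-(A\mathbf d)_1$.

By (1), every entry of $A\mathbf d-\alpha\mathbf d$ is less than $(C_1+1)\tau$. The $\boldsymbol\ell$-weighted sum of these entries is zero. Therefore
$$\alpha d-(A\mathbf d)_1\le(C_1+1)\,\tau\sum_{k\ge2}\ell_k/\ell_1.$$
Together with (1), this proves the first claim for a large enough $C\ge C_0$.

For the second claim take $\rho\le\rho_0\min_kb_k$ and $\mathbf d=d\,\mathbf b$. Set every instance of $Y$ as in (2). Then $A\mathbf d=\alpha\mathbf d$ and $Y(0,d_k)=\alpha d_k$, so the constraints hold and the bound follows. ∎

### 6.3 The reduction

*Proof of Theorem 1(b).* Take $\mathcal S$ from Lemma 3. Using variable states, introduce signals $x_1,\dots,x_n\in[-\frac12,\frac12]$ and a signal $\tau$, which all gadgets share. Put $\theta=\kappa x_n$, where the rational constant $0<\kappa<1$ is chosen last. Each occurrence of $\Pi$ below is a fresh gadget. Impose
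$$x_n>0,\qquad\Pi(\theta,\theta)>(C+1)\tau.\tag{3}$$

Fix a rational $H$ with $H\lambda>576\,C(C+1)$. Let $\mathrm{Eq}(a,d;a',d')$ stand for the two constraints
$$\Pi(a,d)+\Pi(-a',d')>-H\tau,\qquad\Pi(-a,d)+\Pi(a',d')>-H\tau.$$
For each affine $S\in\mathcal S$ impose $|S(x)|<x_n/4$. For each $S=x_i^2-x_j$ take a fresh variable state with value $u$ and impose
$$0<u<3\theta,\qquad\mathrm{Eq}(\theta,\,2+x_i;\ u,\,1),\qquad\mathrm{Eq}(u,\,2+x_i;\ \theta,\,4+4x_i+x_j).$$

*A solution implies a yes-instance.* Lemma 5 and (3) give $\tau<\lambda\theta^2+C\theta^3\le(\lambda+C)\theta^2$. In each use of $\mathrm{Eq}$ we have $|a|,|a'|<3\theta$ and $0<d,d'<8$. Hence
$$\lambda|ad-a'd'|<(H+2C)\tau+144\,C\theta^2.$$
So $|ad-a'd'|\le C'\theta^2$ for a constant $C'$ that does not depend on $\kappa$. It follows that
$$\theta|x_i^2-x_j|\le(2+x_i)\,|\theta(2+x_i)-u|+|u(2+x_i)-\theta(4+4x_i+x_j)|\le4C'\theta^2.$$
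For $\kappa<1/(16C')$, every $S\in\mathcal S$ thus satisfies $|S(x)|<x_n/4$. By Lemma 3 we have a yes-instance.

*A yes-instance gives a solution.* Take the zero $x$ from Lemma 3. Set $u=\theta(2+x_i)$ in each squaring gadget, and $\tau=\lambda\theta^2/(4(C+1))$. If the constant $\kappa$ is small enough, the second part of Lemma 5 applies to every gadget, and $C\theta\le\lambda/2$.

Then $\Pi(\theta,\theta)\ge\lambda\theta^2/2>(C+1)\tau$, so (3) holds. In every use of $\mathrm{Eq}$ we have $ad=a'd'$. Both sums are therefore at least $-144\,C\theta^2>-H\tau$.

*Conclusion.* The chain is acyclic and has polynomial size. The coefficients of the constraints come from a fixed finite set of rationals, and constant terms are multiples of $V(\mathit{fin})$. After clearing denominators, Lemma 2 gives an acyclic $\Gamma$-chain in which $v\trianglelefteq W$ fails exactly for yes-instances.

To make $W$ a singleton, add one state with a deterministic action to each $w\in W$. Its value is $\max_{w\in W}V(w)$. ∎

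## 7 Comparing Two States of a Markov Chain

Theorem 1(b) lets us require one action or a singleton $W$. For the tied pair we can require both. We then show that this is not possible for every $\Gamma$, unless NP = ETR.

### 7.1 Each parameter in two states

*Proof of Theorem 2.* We first build a $\frac12$-coin. Two states sharing $x$ give heads with probability $x(1-x)\le\frac14$. Placing two states sharing $y$ in front gives
$$y\big((1-y)+y\,x(1-x)\big)\le y-\tfrac34y^2\le\tfrac13.$$
If the result is tails, toss a further coin with probability $z(1-z)$ of heads. The total probability of tails is at least $\frac23\cdot\frac34=\frac12$, with equality at $x=z=\frac12$ and $y=\frac23$. So Section 5.1 applies with $c=\frac12$.

*Available polynomials.* Call a polynomial *available* if it is an integer plus a non-negative integer combination of nominal values of lower states built so far. Sums of available polynomials are available.

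Let $f$ be available. Choose an integer $M\ge0$ that makes the constant in the representation of $f+M$ non-negative. A $\mathrm{low}$-tree of sufficient depth $D$, with repeated leaves and padded with $\mathit{fail}$, is a lower state of nominal value
$$\tfrac12(1-2^{-D})+4^{-D}(f+M).\tag{4}$$
For available $f_0,f_1$, use the same $M,D$ and join the two trees by a state labelled $(1-p,p)$. This state is lower. Thus one use of the parameter $p$ makes $(1-p)f_0+pf_1$ available.

Take a fresh $p$ and put $t=2p-1\in(-1,1)$. The first use of $p$ makes $t$ available. Suppose that $f+g$ and $f-g$ are available and that $k\ge0$ is an integer. For the second use take
$$f_1=f+g-k-3,\qquad f_0=f-g+2kt+k+3.$$
This makes $f+tg-kt^2-3t$ available. Adding multiples of $t$, we find that
$$f+tg-kt^2+jt\quad\text{is available for all integers }j\ge-3.\tag{5}$$
Each application of (5) consumes one fresh parameter.

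*Variables and squares.* Take $\mathcal S$ from Lemma 3. For each $i$ apply (5) with $f=g=0$ and $k=1$, and name the new variable $x_i$. Then $-x_i^2+jx_i$ is available for $|j|\le3$.

Next apply (5) with $f=-2x_i^2$, $g=6x_i$ and $k=3$. It yields $Z_i+x_i^2$, where $Z_i=-3(t-x_i)^2$. Hence $Z_i$, $Z_i\pm x_i$ and $Z_i\pm x_i^2$ are all available.

Let $f$ be an integer combination of $1$, the $x_i$ and the $x_i^2$. Let $\|f\|$ be the sum of the absolute values of its coefficients. Then
$$f^+=f+\|f\|\sum_iZ_i$$
is available, and $f^+\le f$.

*Products.* Fix an integer $K>0$. For available $g$, one more application of (5) yields
$$\mathrm{mul}_i(g)=(2+t)g-K(t-x_i)^2=(2g-Kx_i^2)+t(g+2Kx_i)-Kt^2.$$
The hypothesis of (5) holds because $(2\pm1)g+K(-x_i^2\pm2x_i)$ is available. Here and in $Z_i$, we call $t$ a *copy* of $x_i$.

Write each $S\in\mathcal S$ as a polynomial in the quantities $2+x_i$. It has at most four terms, of degree at most two and with bounded integer coefficients. For a term with coefficient $a$, start from $(-aS)^+$ and apply $\mathrm{mul}_i$ once for each factor $2+x_i$. Let $N_S$ be the sum of the results.

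Let $\hat S$ be the same expansion of $S$, with each factor using its own copy. Let $E$ be the sum of $(t-x_i)^2$ over these copies. Since every factor $2+t$ is at least $1$,
$$N_S\le-S\hat S-KE.$$
Moreover, $|\hat S-S|\le L\sqrt E$ for an absolute constant $L$. Taking $K\ge L^2$ gives
$$N_S\le-S^2+L|S|\sqrt E-KE\le-S^2/2.$$
Consequently
$$O=(x_n^2)^++32\sum_SN_S$$
is available and satisfies $O\le x_n^2-16\sum_SS^2$. For a no-instance, $O$ is therefore never positive. For a yes-instance, take the zero from Lemma 3 and set every copy equal to its original. Then $O=x_n^2>0$.

*The query.* Let $v$ be the state (4) for $f=O$, with $2^D\ge M$. The number $\frac12(1-2^{-D})+4^{-D}M$ is a dyadic rational in $(0,1)$. Following its binary digits with $[\mathit{fail},\cdot]$ and $[\cdot,\mathit{fin}]$, build an upper state $w$ with this nominal value. Then $V^\circ(v)-V^\circ(w)=4^{-D}O$. So $v\trianglelefteq\{w\}$ fails exactly when $O$ is somewhere positive.

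Finally, a representation with total absolute coefficient $m$ needs a tree of size $O(m)$ and produces coefficients $O(m^2)$. These constructions are nested only to constant depth, so the chain has polynomial size. It is acyclic, and every parameter occurs in at most two states. ∎

### 7.2 A limit on combining the restrictions

**Proposition 3.** *Let $\Gamma$ consist of the bow tie and the fair coin. Then $\mathrm{NWR}(\Gamma)$ is coETR-complete, but its restriction to chains with singleton $W$ is in coNP.*

*Proof.* The first claim follows from Theorem 1(b).

For the second, apply Cramer's rule to the non-sink states that can reach $\mathit{fin}$. We get $V(v)-V(w)=F/G$, where $G>0$ for every valuation and $F$ is affine in each distribution separately. If $F$ is positive for some valuation, it is therefore positive at some Dirac choice for all distributions other than the fair coins. The converse holds by continuity, because the bow tie is free. Such a choice can be guessed, and $F$ can be evaluated there by determinants. ∎

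By Theorem 1(a), each of these two templates alone gives a coNP-complete problem.

## 8 Conclusions

For binary and linear templates, we have determined which fixed kinds of knowledge about probabilities make the NWR coETR-complete. Outside two explicit families, any such knowledge suffices. Even equalities within disjoint pairs of coins make it hard to compare two states of an acyclic chain.

Two questions remain. First, Theorem 1 is not exhaustive for non-linear rows with three or more outcomes. The single row $(x^2,\,2x(1-x),\,(1-x)^2)$ is neither free, nor piecewise rectangular, nor oblique, and we do not classify it. Second, we do not have a full classification for chains with singleton $W$. Proposition 3 shows that its boundary must differ from that of Theorem 1, unless NP = ETR.

## A Proof of Lemma 3

We use two published results.

- It is ETR-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$ [1].
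- Let an integer polynomial have degree at most four, $n\ge2$ variables, and coefficients of absolute value at most $H$. If it is positive on $[-1,1]^n$, then it is at least $(4^{n+2}\max\{H,4n\})^{-n8^n}$ there. This is a special case of [8, Theorem 1].

Start from an instance of the first problem. Express each range condition as $(2x-1)(2-x)=u^2$ with a fresh $u$. Name all intermediate results, using $2xy=(x+y)^2-x^2-y^2$. We get an equisatisfiable system of equations $x=1$, $x+y=z$ and $x^2=y$. All its real solutions are bounded by $2^{b-2}$ for an absolute constant $b\ge4$.

Divide every variable by $2^b$. The equations become $2^bx=1$, $x+y=z$ and $2^bx^2=y$. Repeated doubling expresses them in the three permitted forms, with all values in $[-\frac14,\frac14]$. Call the resulting system $\mathcal S_0$.

For a no-instance, $\mathcal S_0$ has no real zero. Apply the second result to the sum of its squares. This gives a polynomially bounded, efficiently computable $L$ such that, for a no-instance,
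$$\max_{S\in\mathcal S_0}|S|\ge2^{-2^L}\quad\text{throughout the cube.}$$

We finish with a squaring chain whose last variable bounds its own errors, an idea from [13, Lemma 2.7]. Add the polynomials $16y_0-1$ and $y_k^2-y_{k+1}$ for $0\le k<L$, and let $x_n$ be $y_L$. The claim for yes-instances is immediate.

Suppose that a point of the cube satisfies $|S|<\varepsilon/4$ for all polynomials of the enlarged system, where $\varepsilon=|y_L|$. Then $0<\varepsilon\le1$. Put $a_k=2^{-1-2^k}$. We claim that $|y_k|\le\max(a_k,\varepsilon/2)$. This holds for $k=0$, and inductively
$$|y_{k+1}|\le y_k^2+\varepsilon/4\le\max(2y_k^2,\varepsilon/2)\le\max(a_{k+1},\varepsilon/2).$$
At $k=L$ we obtain $\varepsilon\le a_L<2^{-2^L}$. This is impossible for a no-instance. ∎

## B Proof of Lemma 4

Let $B$ be a shadow that is not a finite union of boxes. It is compact and semialgebraic. Replacing $z_s$ by $\mathbf 1-z_s$ reflects coordinate $s$, so we may reflect coordinates freely.

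A semialgebraic set has a finite stratification into connected analytic manifolds, in which the frontier of each stratum is a union of strata of smaller dimension [3, Section 9.1]. Call a stratum of $B$ *maximal* if it lies in the closure of no other. Maximal strata are open in $B$, and their union is dense in $B$.

**Case 1: at some point $q$ of a maximal stratum, the tangent space is not a coordinate subspace.** Near $q$, the set $B$ is the graph of an analytic map over some coordinates $I$. The derivative of this map at $q_I$ is non-zero. So one of its components $p_j=h(p_I)$ has $\partial_ih(q_I)\neq0$ for some $i\in I$.

**Case 2: there is no such point.** By connectedness, each maximal stratum is open in an axis-parallel affine subspace. Let $\mathcal F$ be the finite set of these subspaces. For $F\in\mathcal F$, let $B_F$ be the closure of the interior of $B\cap F$ in $F$. Then $B=\bigcup_FB_F$.

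Choose $F$ of largest dimension such that $B_F$ is not a finite union of boxes. From now on, interiors, boundaries and hyperplanes are taken in $F$. Stratify the boundary of $B_F$.

Some stratum $M$ of codimension one lies in no axis-parallel hyperplane. Suppose otherwise. Then finitely many such hyperplanes cut $F$ into open cells, inside which the boundary has codimension at least two. Removing the boundary leaves each cell connected, so what remains of the cell lies entirely inside or entirely outside $B_F$. Since $B_F$ is compact and is the closure of its interior, it is then a union of closures of bounded cells. This contradicts the choice of $F$.

On a non-empty open part of $M$, the tangent space is therefore not a coordinate subspace. Every axis-parallel hyperplane meets this part in a nowhere dense set. The following sets are covered by finitely many such hyperplanes:

- the intersections $F\cap F'$, for $F'\in\mathcal F$ not containing $F$;
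- the boundaries of $B_{F'}\cap F$, for $F'\in\mathcal F$ strictly containing $F$, because these $B_{F'}$ are finite unions of boxes.

Choose $q$ in that open part of $M$ and outside these hyperplanes. Then $q\notin B_{F'}$ for every $F'\ne F$. This is immediate for subspaces of the first kind. For the second kind, membership would make $q$ an interior point of $B\cap F$, and hence of $B_F$. So $B$ and $B_F$ coincide near $q$.

Near $q$, the boundary of $B_F$ is the hypersurface $M$. Exactly one of its two sides belongs to $B_F$, since $q$ is a boundary point and $B_F$ is the closure of its interior. Write $M$ locally as $p_j=h(p_I)$, where $I\cup\{j\}$ is the set of coordinates that vary on $F$. Some $\partial_ih(q_I)$ is non-zero. After reflecting coordinate $j$ if necessary, $B$ is locally $\{p\in F\mid p_j\le h(p_I)\}$.

**Both cases.** Reflect coordinate $i$ if necessary, so that $\partial_ih(q_I)>0$. Take a rational open box $U$ around $q$ in which the local description of $B$ holds. For $\zeta$ near $q_I$, the point $p(\zeta)$ of the graph lies in $U$ and maximises $p_j$ on its fibre in $B\cap U$. Any rational $\xi$ close enough to $q_I$ now has the required properties. ∎
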